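# Q-Learning with Unknown State–Action Equivalence: A Tight Trade-off Between Samples and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lyu, Côme, Zhang and Talebi showed that a known equivalence structure lets a variant of Q-learning estimate the optimal Q-function from $\widetilde O(t_{\mathrm{cover},\mathcal C}H^5/\varepsilon^2)$ transitions. Here $H$ is the effective horizon and $t_{\mathrm{cover},\mathcal C}$ is the cover time of the classes. They asked whether a model-free algorithm can exploit a structure that it does not know. We give an algorithm, QL-UES, that receives no information about the structure. If each state–action pair has at most $K$ successors, then for a tuning parameter $q$ it stores $O(SA+SAK/q)$ words. Provided there are at most $SA/q$ classes, its sample complexity has leading term $\widetilde O(q\,t_{\mathrm{cover},\mathcal C}H^3/\varepsilon^2)$. We also prove a lower bound for all learners with bounded memory. In an explicit parameter range, it matches both the leading term and the additive cost of discovering the structure, up to logarithms. With $C$ unknown classes, the gain available at high accuracy is $SA/C$ for a model-based learner and $\max\{1,SA/(CK)\}$ for a model-free one.

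**Keywords:** reinforcement learning; Markov decision process; Q-learning; equivalence structure; memory–sample trade-off

## 1. Introduction

In off-policy reinforcement learning, an agent observes one trajectory of an unknown Markov decision process (MDP), generated by a behavior policy, and estimates the optimal action–value function $Q^*$. Suppose there are $S$ states and $A$ actions, and let $H=(1-\gamma)^{-1}$ for the discount factor $\gamma$. Without further structure, accuracy $\varepsilon$ requires about $H^3/\varepsilon^2$ samples of every state–action pair in the worst case [4].

Many environments repeat themselves, in that the transition distributions of different pairs coincide after a permutation of the states. This partitions the pairs into equivalence classes [2]. Lyu et al. [1] proposed QL-ES, which uses each observed transition to update every pair in the same class. Their main theorem bounds its sample complexity by

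$$\widetilde O\big(t_{\mathrm{cover},\mathcal C}\,H^5/\varepsilon^2\big),\tag{1}$$

where $t_{\mathrm{cover},\mathcal C}$ is the time needed to visit every class.

That theorem assumes that the agent is given the classes and the permutation, or *profile mapping*, of every pair. If pairs have up to $K$ successors, this is in general a table of $SAK$ entries, as many as in the model itself. Section 7 of [1] asks for a model-free algorithm that works without this knowledge, or for a proof that none exists. We answer the question using the customary definition of model-free learning by memory [10–12]: the learner may store $\widetilde O(SA)$ bits.

**Contributions.** Our first result, Theorem 1, removes the assumption of a known structure and lowers the horizon dependence in (1) from $H^5$ to $H^3$. With as much memory as the table of profile mappings occupies, the only extra cost is an additive term that depends on $\varepsilon$ logarithmically. Dividing that memory by $q$ multiplies the sample size by $q$, until the rate of structure-oblivious learning is reached.

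Our second result, Theorem 2, shows that this trade-off is unavoidable. Consider nearly balanced data, $C$ classes, and a small separation $\Delta$ between distinct transition probabilities. The optimal sample size with $B$ bits of memory is, up to logarithms,

$$\min\left\{\frac{SAH^3}{\varepsilon^2},\ \left\lceil\frac{SAK}{B}\right\rceil\left(\frac{CH^3}{\varepsilon^2}+\frac{SA}{\Delta^2}\right)\right\}.$$

Corollary 1 gives the exact parameter range. Thus a model-free learner can exploit an unknown structure when $CK\ll SA$. In the worst case it cannot when $CK\gtrsim SA$, even if there are only four classes.

## 2. Related Work

**Equivalence in MDPs.** Asadi et al. [2] introduced the structure studied here and bounded the regret when it is known. They also gave a clustering method that recovers the classes under a separation condition. Maillard and Talebi [3] tightened confidence sets for distributions that are equal up to unknown permutations. Sorting empirical frequencies, matching pairs and pooling their counts are ideas from these papers. Both keep all empirical distributions in memory, and neither bounds the error in $Q^*$.

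**Q-learning and its variants.** Bound (1) adapts the analysis of Li et al. [5]. The sharp horizon dependence of ordinary Q-learning is $H^4$ [6], and Peng [7] obtains it with a transient term governed by hitting times. Variance reduction achieves $H^3$ with a generative model [8,9] and along a trajectory [5]. In the latter case the leading term is $H^3/(\mu_{\min}\varepsilon^2)$, where $\mu_{\min}$ is the smallest stationary probability of a pair. With a generative model, Jin et al. [10] made model-free methods optimal for $\varepsilon\le\sqrt H$, and Chen, Lu and Zhang [11] did so for every $\varepsilon$. The leading terms in [5–11] all pay for every pair separately. Our inner loop is the truncated variance-reduced iteration of [10], and we claim no novelty for it.

**Learning with limited memory.** Our lower bound treats memory as communication between blocks of data, as in [13]. It uses Paninski's paired perturbations [14], whose streaming complexity was studied in [15]. It also uses the bound of [16,17] on what a short message reveals about a sub-Gaussian vector, and a device for shifting correlations related to that of [18]. A bound of the form (alphabet size)/(memory $\times\ \varepsilon^2$) was recently proved for estimating the entropy of a single distribution [19]. Our problem needs a version in which many hypotheses compete for one memory (Lemma A3). Sun et al. [20] separated model-based from model-free learning under a different definition, based on function classes.

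## 3. Problem Formulation

We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants. The notation $\widetilde O$ hides polylogarithmic factors.

### 3.1. Discounted Markov Decision Processes

Let $\mathcal Z=\mathcal S\times\mathcal A$ and $N=SA$. A pair $z\in\mathcal Z$ has an unknown transition distribution $P_z$ and, as in [1], a known mean reward $r(z)\in[0,1]$. We write $P_zV=\sum_{s'}P_z(s')V(s')$. The optimal values satisfy

$$Q^*(z)=r(z)+\gamma P_zV^*,\qquad V^*(s)=\max_aQ^*(s,a)\in[0,H].$$

Let $K\le S$ be the largest support size of any $P_z$.

### 3.2. Off-Policy Learning with Bounded Memory

A stationary behavior policy generates pairs $z_t=(s_t,a_t)$ from an arbitrary initial state. We assume only that this Markov chain on $\mathcal Z$ is irreducible. Let $\mu$ be its stationary distribution and $\mu_{\min}=\min_z\mu(z)$. The cover time $t_{\mathrm{cover}}$ is the least $t$ such that, from every $z_0$, the sequence $z_1,\dots,z_t$ contains all pairs with probability at least $1/2$.

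A *$B$-bit learner* reads $T$ transitions $(z_t,s_{t+1})$ once, in order. It keeps a state in $\{0,1\}^B$ between transitions and computes its estimate from the final state. Its updates and output may depend arbitrarily on the time, the reward function and a read-only random seed.

### 3.3. Equivalence Classes and Separation

Two pairs are *equivalent* if their transition distributions agree up to a permutation of $\mathcal S$. Let $\mathcal C$ be the set of classes, $C=|\mathcal C|$, and $\mu_{\mathcal C}=\min_{c\in\mathcal C}\mu(c)$. Define $t_{\mathrm{cover},\mathcal C}$ like $t_{\mathrm{cover}}$, but require only a visit to every class. A union bound for the stationary chain gives

$$1/\mu_{\mathcal C}\le 2t_{\mathrm{cover},\mathcal C}.\tag{2}$$

Let $\lambda_{z,1}>\dots>\lambda_{z,D_z}$ be the distinct positive values of $P_z$, and put $\lambda_{z,D_z+1}=0$. The *level sets* of $z$ are $F_{z,i}=\{s':P_z(s')=\lambda_{z,i}\}$ for $i\le D_z$. Their masses are $w_{z,i}=P_z(F_{z,i})$. Two pairs are equivalent exactly when they have the same size vector $(|F_{z,i}|)_i$ and the same masses.

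**Definition 1.** The MDP is *$\Delta$-separated* if:

1. $\sqrt{\lambda_{z,i}}-\sqrt{\lambda_{z,i+1}}\ge\Delta$ for all $z$ and all $i\le D_z$;
2. $\max_i|\sqrt{w_{z,i}}-\sqrt{w_{z',i}}|\ge\Delta$ for all inequivalent $z,z'$ with the same size vector.

Ties are allowed, so every finite MDP is $\Delta$-separated for some $\Delta>0$. In the RiverSwim and grid-world families of [1], the quantities $K$, $C$ and $1/\Delta$ stay bounded as the environment grows. The agent is told neither the classes nor the profile mappings, and none of $C$, $K$, $\Delta$, $\mu$ or the cover times.

## 4. The QL-UES Algorithm

QL-UES stands for Q-learning with unknown equivalence structure. Variance reduction needs only logarithmically many accurate evaluations of $PV$. For each of them, the algorithm learns the level sets of a fraction $1/q$ of the pairs at a time, uses them, and erases them.

The inputs are $T,\varepsilon,\delta$ and an integer $q\in\{1,\dots,N\}$. Set

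$$L=2\log\frac{4NT}{\delta},\qquad E=\Big\lfloor\log_2\frac H\varepsilon\Big\rfloor+1,\qquad J=\lceil3H\rceil,$$

$$n_0=\Big\lceil\frac{2^{13}LH^3}{\varepsilon^2}\Big\rceil,\qquad n_1=\lceil2^{13}JL\rceil,\qquad \omega=\frac{\varepsilon}{64H}.$$

Split $\mathcal Z$ into $q$ fixed *batches* of at most $\lceil N/q\rceil$ pairs. Split time into $E$ epochs, each with four phases of length $\lfloor T/(4E)\rfloor$. The phases consist of $q$, $q$, $1$ and $J$ equal *windows*, respectively. Leftover steps are discarded. *Rounding* means rounding toward zero to a multiple of $\omega$.

To *read* a pair that was visited $n\ge1$ times in a window, put $\rho=\sqrt{L/n}$ and sort its observed successors by decreasing empirical frequency. Cut this list wherever the square roots of neighboring frequencies differ by more than $2\rho$. This gives pieces $\widehat F_i$ with empirical masses $\widehat w_i$. The *signature* of the pair consists of the sizes $|\widehat F_i|$, the masses $\widehat w_i$ and the radius $\rho$. Two signatures *match* if their size vectors coincide and $\max_i|\sqrt{\widehat w_i}-\sqrt{\widehat w_i'}|\le\rho+\rho'$.

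**Algorithm 1 (QL-UES).** Start with $V=0$. In the successive epochs, for $u=H,H/2,\dots,H/2^{E-1}$, do the following.

1. **Pool.** Start an empty dictionary with room for $\lfloor N/q\rfloor$ entries. In the $i$-th window, count the successors of the pairs in batch $i$. Then read each of these pairs and find the first entry whose signature matches. If there is none, create one, space permitting. Add the counts of the pair's pieces to the totals of that entry. Erase the batch's counts.
2. **Back up.** Read the batches again in the same way, leaving the dictionary unchanged. If the first entry matching $z$ has normalized totals $(\bar w_i)_i$, set
$$y_0(z)=\sum_i\frac{\bar w_i}{|\widehat F_i|}\sum_{s'\in\widehat F_i}V(s').$$
If $z$ is unvisited or unmatched, set $y_0(z)=0$. Store $y_0(z)$ rounded.
3. **Estimate directly.** For each pair visited at least $n_0$ times in this phase, overwrite $y_0(z)$ by the rounded average of $V$ over its observed successors.
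4. **Iterate.** Set $W_0=V$. For $j=0,\dots,J-1$, let
$$W_{j+1}(s)=W_j(s)+\Big[\max_a\,(r+\gamma y_j)(s,a)-W_j(s)\Big],$$
where the bracket clips to $[-2u/H,2u/H]$ and then rounds. In the next window, compute
$$y_{j+1}(z)=y_j(z)+\frac1{n_1}\sum_{s'}(W_{j+1}-W_j)(s').$$
The sum runs over the first $n_1$ observed successors of $z$, or all of them if there are fewer.

At the end of the epoch, set $Q=r+\gamma y_J$. Let $V(s)$ be $\max_aQ(s,a)$, clipped to $[0,H]$ and rounded. After the last epoch, return $Q$.

## 5. Theoretical Guarantee for QL-UES

For a $\Delta$-separated MDP, define

$$T_0=\frac{H^2}{\mu_{\min}}+Ht_{\mathrm{cover}},\qquad T_1=\frac{H^3}{\mu_{\min}\varepsilon^2},\qquad T_2=q\left(\frac{H^3}{\mu_{\mathcal C}\varepsilon^2}+\frac1{\mu_{\min}\Delta^2}+t_{\mathrm{cover}}\right),$$

with $T_2=\infty$ if $qC>N$.

**Theorem 1.** *There is a universal constant $\kappa_0$ with the following property. Let $\varepsilon\in(0,\sqrt H]$, $\delta\in(0,1)$ and $q\in\{1,\dots,N\}$. If*

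$$T\ge\kappa_0\big(\min\{T_1,T_2\}+T_0\big)\log\frac{2H}\varepsilon\,\log\frac{4NT}\delta,\tag{3}$$

*then QL-UES returns $Q$ with $\|Q-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$. It stores $O(N+NK/q)$ words of $O(\log(NT))$ bits.*

The proof is in Appendix A. For $\varepsilon>\sqrt H$, run the algorithm with accuracy $\sqrt H$.

**Comparison with QL-ES.** Take $q=1$. By (2), the leading term is at most $2t_{\mathrm{cover},\mathcal C}H^3/\varepsilon^2$. This improves (1) by a factor $H^2$ without any knowledge of the structure. The additive terms have no counterpart in (1), and Theorem 2 shows that the one involving $\Delta$ is necessary.

If the structure is known, all additive terms disappear. One skips Phases 1 and 2 and supplies Phases 3 and 4 with the counterfactual successors of [1]. Then (3) may be replaced by

$$T\ge\kappa_0\,\frac{t_{\mathrm{cover},\mathcal C}H^3}{\varepsilon^2}\log\frac{2H}\varepsilon\,\log\frac{4NT}\delta.\tag{4}$$

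This routine variant is also verified in Appendix A.

**Comparison with structure-oblivious methods.** The best structure-oblivious leading term is $T_1$. Theorem 1 always attains it. When $qC\le N$, the leading term of $T_2$ is smaller by the factor $\mu_{\mathcal C}/(q\mu_{\min})$, which is about $SA/(qC)$ for balanced data. The choice $q=K$ uses $O(SA)$ words.

**Remark 1.** A budget of order $mN$ words can be met without knowing $K$, at a logarithmic cost in memory. Run copies with $q=1,2,4,\dots\le N$ on the same data, dividing $\delta$ among them. Stop a copy when it exceeds a suitable constant times $mN$ words, and return the survivor with the smallest $q$. This $q$ is at most $\lceil K/m\rceil$, and condition (3) only weakens as $q$ decreases.

**Remark 2.** Theorem 1 of [1] has $\log(CT/\delta)$ where we have $\log(NT/\delta)$, but its bound cannot be free of $S$ and $A$. Take states $(x,b)\in\{1,\dots,K\}\times\{0,1\}$ with reward $b$, actions $a\in\{0,1\}^K$, and a uniform behavior policy. Let action $a$ lead to $(x,a_x)$ for a uniform label $x$, and let the profile mappings match equal labels. Then $C=t_{\mathrm{cover},\mathcal C}=1$.

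After at most $K/2$ transitions, QL-ES has updated two actions identically: the all-ones action and the indicator of the labels seen. Their optimal values differ by at least $\gamma/2$, however large $K$ is. We therefore read (1) with logarithms in $SA$, as a union bound over pairs gives.

## 6. A Matching Lower Bound

Fix $S,A,C,K,\Delta,\gamma$, and put $N=SA$ and $\Lambda=\log_2N$. Let $\mathfrak M$ be the set of $\Delta$-separated MDPs with between $S/4$ and $S$ states, $A$ actions, at most $C$ classes and supports of size at most $K$, for which the uniform behavior policy satisfies

$$\mu_{\min}\ge\frac1{7N\Lambda},\qquad\mu_{\mathcal C}\ge\frac1{2C\Lambda},\qquad t_{\mathrm{cover}}\le100HN\Lambda^2.\tag{5}$$

These conditions rule out difficulty caused by poor coverage. For $B\ge1$, define

$$q_B=\left\lceil\frac{NK}B\right\rceil,\qquad T^\star=\min\left\{\frac{NH^3}{\varepsilon^2},\ q_B\left(\frac{CH^3}{\varepsilon^2}+\frac N{\Delta^2}\right)\right\}.$$

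**Theorem 2.** *Let $\gamma\ge1/2$, $S\ge16$, $A\ge1$, $5\le K\le S$, $4\le C\le N$ and $0<\varepsilon\le H/800$. Suppose*

$$0<\Delta\le\frac1{100\sqrt H\,(C+q_B\sqrt K)}.\tag{6}$$

*If a $B$-bit learner reads $T$ transitions and achieves $\|Q-Q^*\|_\infty\le\varepsilon$ with probability at least $7/8$ on every MDP in $\mathfrak M$, then $T\gtrsim T^\star/\log N$.*

**Corollary 1.** *Assume in addition that $\varepsilon\le\sqrt H$, $\Delta\le1/H$ and $B\ge\kappa_1N\log(NH/\varepsilon)$, for a suitable universal constant $\kappa_1$. Then the optimal sample size of $B$-bit learners on $\mathfrak M$ equals $T^\star$ up to factors polylogarithmic in $NH/\varepsilon$.*

Both proofs are in Appendix B. For sufficiently small $\varepsilon$, all hard instances have the same partition into classes. The factor $q_B$ in the leading term therefore persists when the classes are revealed and only the profile mappings are unknown.

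## 7. Conclusions

An equivalence structure can be exploited without prior knowledge and with the optimal horizon dependence $H^3$. The cost is an additive discovery term and a factor equal to the ratio of model size to memory. Several questions remain open. We have not determined the trade-off for separations larger than (6), and we do not claim that $T_0$ is optimal. Approximate equivalence and adaptive behavior policies are also outside the present analysis.

## Appendix A. Sample Complexity of QL-UES: Proof of Theorem 1

### A.1. Preliminaries

We use two lemmas, proved in Appendix C. The second is a form of the total-variance argument of [4].

**Lemma A1.** *Let $\ell\ge8t_{\mathrm{cover}}L$. A fixed window of $\ell$ steps contains at least $\mu(z)\ell/6$ visits to $z$ with probability at least $1-2e^{-L}$.*

**Lemma A2.** *Let $\sigma_z^2=\mathrm{Var}_{P_z}(V^*)$, $0<\theta\le1/(2H)$ and $\beta\ge0$. Suppose $|\zeta(z)|\le\theta\sigma_z^2+\beta$ for all $z$. Then the fixed point $\widetilde V$ of*

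$$(\mathcal FW)(s)=\max_a\,(r+\gamma\zeta+\gamma PW)(s,a)$$

*satisfies $\|\widetilde V-V^*\|_\infty\le2\theta H^2+\beta H$.*

We also use the following standard fact. Suppose times $t$ are selected before $s_{t+1}$ is drawn, and the observation at each selected time has the same conditional law. Then these observations form an initial segment of an i.i.d. sequence. We handle its random length by a union bound over $n\le T$.

### A.2. Proof of Theorem 1

**The good event.** We require the following four properties in every epoch and for every pair $z$.

(E1) Every window of length $\ell\ge8t_{\mathrm{cover}}L$ contains at least $\mu(z)\ell/6$ visits to $z$.

(E2) In every window with $n\ge1$ visits to $z$, the empirical distribution satisfies
$$\Big|\sqrt{\widehat P_z(F)}-\sqrt{P_z(F)}\Big|\le\sqrt{L/n}$$
whenever $F$ is a singleton or a level set of $z$. For a fixed window, $F$ and $n$, this fails with probability at most $2e^{-L}$. This follows from Chernoff's bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.

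(E3) Each of the two averages below, when it has $n\ge1$ terms, is within
$$\sqrt{2L\,\mathrm{Var}_{P_z}(V)/n}+HL/n$$
of $P_zV$.

The first is the average in Phase 3. For the second, select the times of Phase 1 at which $z_t$ is equivalent to $z$ and belongs to the current batch. Let $i_t$ be the index with $s_{t+1}\in F_{z_t,i_t}$, and average the numbers
$$|F_{z,i_t}|^{-1}\sum_{s'\in F_{z,i_t}}V(s').$$
Each $i_t$ has conditional law $(w_{z,i})_i$. Each term is thus a conditional expectation of $V$ under $P_z$. It has mean $P_zV$ and variance at most $\mathrm{Var}_{P_z}(V)$. Since $V\in[0,H]^S$ is fixed before the epoch, Bernstein's inequality gives failure probability at most $2e^{-L}$ for each average and each $n$.

(E4) In Phase 4, add up in time order the terms
$$\frac{(W_{j+1}-W_j)(s')-P_z(W_{j+1}-W_j)}{n_1}$$
over the successors used for $z$. All partial sums have absolute value at most $u/(32H)$.

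These sums form a martingale with at most $Jn_1$ increments, each in a predictable interval of length $4u/(Hn_1)$. By the maximal Azuma–Hoeffding inequality, the failure probability is at most $2\exp(-n_1/(2^{13}J))\le2e^{-L}$.

There are at most $T$ epochs and at most $T$ nonempty windows. The total failure probability is therefore at most $12N^2T^2e^{-L}\le\delta$. From now on, assume (E1)–(E4).

**Accuracy of $y_0$.** For large $\kappa_0$, the term $T_0$ in (3) makes each window of Phase 4 longer than $8t_{\mathrm{cover}}L+6n_1/\mu_{\min}$. Each such window thus contains at least $n_1$ visits to every pair. We claim that every $y_0(z)$ is the rounding of an average in (E3) with at least $n_0$ terms.

If $T_1\le T_2$, Phase 3 is longer than $8t_{\mathrm{cover}}L+6n_0/\mu_{\min}$, and the claim follows from (E1).

Otherwise $qC\le N$, and the windows of Phases 1 and 2 have length

$$\ell\ge8t_{\mathrm{cover}}L+\frac{6n_0}{\mu_{\mathcal C}}+\frac{100L}{\mu_{\min}\Delta^2}.$$

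Every reading then has $\rho<\Delta/4$, so by (E2) all successors are observed. Root frequencies within a level set differ by at most $2\rho$. Those of different level sets are correctly ordered and differ by at least $\Delta-2\rho>2\rho$. Hence the pieces are exactly the level sets.

Equivalent pairs have matching signatures, again by (E2). Inequivalent pairs either have different size vectors or have empirical root masses that differ somewhere by at least $\Delta-\rho-\rho'>\rho+\rho'$. So the dictionary has exactly one entry per class, and Phase 2 computes the second average in (E3). For a class $c$, this average has at least $\sum_{z\in c}\mu(z)\ell/6\ge n_0$ terms. An overwrite in Phase 3 also uses at least $n_0$ terms. This proves the claim.

**One epoch halves the error.** Suppose $\|V-V^*\|_\infty\le u$, as holds in the first epoch. Note that $\varepsilon\le u\le H$ throughout. Put $\zeta=y_0-PV$ and

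$$\alpha=\frac{\varepsilon}{64H^{3/2}}\le\min\Big\{\frac u{64H^{3/2}},\frac1{64H}\Big\},\qquad\theta=\frac u{64H^2}.$$

We have $2L/n_0\le\alpha^2$ and $\sqrt{\mathrm{Var}_{P_z}(V)}\le\sigma_z+u$. Therefore

$$|\zeta(z)|\le\alpha(\sigma_z+u)+\frac{\alpha^2H}2+\omega\le\theta\sigma_z^2+\frac{\alpha^2}{4\theta}+\alpha u+\frac{\alpha^2H}2+\omega\le\theta\sigma_z^2+\frac u{16H}.$$

Thus $\|\zeta\|_\infty\le u/8$, and Lemma A2 gives $\|\widetilde V-V^*\|_\infty\le u/8$. By (E4),

$$y_j=PW_j+\zeta+\zeta_j,\qquad\|\zeta_j\|_\infty\le u/(32H).$$

If $v'$ is the projection of $v$ onto $[w-b,w+b]$, then $|v'-x|\le\max\{|v-x|,|w-x|-b\}$ for every $x$. Hence $e_j=\|W_j-\widetilde V\|_\infty$ satisfies

$$e_{j+1}\le\max\Big\{\gamma e_j+\frac u{32H},\ e_j-\frac{2u}H\Big\}+\frac u{64H},$$

where the last term accounts for rounding. Since $e_0\le9u/8$, induction gives $e_j\le u(1+17\gamma^j)/16$. As $\gamma^J\le e^{-3}<1/17$, we obtain $e_J\le u/8$. It follows that

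$$\|Q-Q^*\|_\infty\le\|W_J-V^*\|_\infty+\|\zeta\|_\infty+\|\zeta_J\|_\infty\le\frac u4+\frac u8+\frac u{32}=\frac{13u}{32}.$$

The new $V$ has error at most $13u/32+\omega\le u/2$. In the last epoch $u<2\varepsilon$, so the output is $\varepsilon$-accurate.

**Memory.** The counts of one batch and the dictionary each take $O(NK/q)$ words. Everything else fits in a constant number of vectors of length $N$. Signatures are stored as integer sizes and counts. Every other stored number is an index, a count or a multiple of $\omega/n_1$. Under (3), all the integers involved are polynomial in $NT$. ∎

**Proof of (4).** When the profile mappings are known, every visit to the class of $z$ yields a successor with conditional law $P_z$. Thus (E4) and the first half of (E3) hold for these successors. Their proofs used no independence between pairs.

A window of length $\ell$ contains $m=\lfloor\ell/t_{\mathrm{cover},\mathcal C}\rfloor$ disjoint intervals, each of which meets a given class with conditional probability at least $1/2$. So it has at least $m/4$ visits to that class, except with probability $e^{-m/8}$. Since $H^2\le H^3/\varepsilon^2$, condition (4) gives $m\ge4n_0$ in Phase 3 and $m\ge4n_1$ in Phase 4. This replaces (E1), and the halving argument is unchanged. ∎

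## Appendix B. Lower Bound: Proof of Theorem 2

### B.1. A Testing Problem with Hidden Signs

Fix an integer $d\ge1$ and a distribution $\pi$ on a finite set of coins. Coin $i$ has a bias $b_i\in[0,1/2]$ and a sign $\xi_i$. At most $d$ coins are *hidden*. They have $b_i=\eta$ and $\pi_i\le1/d$, and their signs are drawn once, independently and uniformly. The other coins are *open* and have $\xi_i=1$.

An observation consists of an index $i\sim\pi$ and an outcome in $\{-1,1\}$. Observations are independent given the signs. Under the null hypothesis, the outcome has mean $\xi_ib_i$.

Let $\Gamma_1,\dots,\Gamma_G$ be disjoint groups of coins that together contain all hidden coins. Under alternative $g$, the mean of each coin $i\in\Gamma_g$ becomes $\xi_i(b_i+h_i)$. Here $h_i\in[0,1/4]$, with $h_i=h$ for hidden coins and $h_i=0$ outside the groups. Define

$$\iota=\max_g\sum_{i\in\Gamma_g}\pi_ih_i^2,\qquad\iota_{\mathrm{op}}=\sum_{i\text{ open}}\pi_ih_i^2.$$

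**Lemma A3.** *Suppose a $B$-bit learner reads $t$ observations. Suppose that for every $g$, its output laws under the null and under alternative $g$, averaged over the signs, are at total variation distance at least $1/2$. Then:*

*(a) $t\ge3/(8\iota)$;*

*(b) if $d\iota\le1/4$, then*
$$t\gtrsim\frac G{h^2\big(B\log(ed)/d+\eta\big)+\iota_{\mathrm{op}}+Gd\iota^2}.$$

The proof is in Appendix C.3.

### B.2. Proof of Theorem 2

**Parameters.** Let $S_0$ be the largest power of two not exceeding $S/4$. Put

$$k=\lfloor K/5\rfloor,\qquad N_0=S_0A\ge N/8,\qquad d=N_0k\ge NK/80,$$

$$p=\frac{1-\gamma}{3\gamma},\qquad h_\varepsilon=\frac{200\varepsilon}H,\qquad h_\Delta=\frac{10\Delta}{\sqrt p},\qquad\eta=\sqrt k\,h_\Delta.$$

Then $1/(3H)\le p\le2/(3H)\le1/3$. The hypotheses imply

$$h_\varepsilon\le\frac14,\qquad h_\Delta\le\frac1{4C},\qquad h_\Delta\le\eta\le\frac1{8q_B}.$$

If $q_B\ge2$, then also $B/d\le160/q_B$.

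**The instances.** The states are the nodes of a complete binary tree with root $o$ and $S_0$ leaves, together with *terminals* $(x,\pm)$ for $x=0,\dots,k$. Their number, $2S_0+2k+1$, lies between $S/4$ and $S$. The $N_0$ pairs at the leaves are called *test pairs*. Define a kernel $P^0$ as follows.

- An internal node moves to a uniformly random child, under every action.
- A terminal moves to $o$, under every action.
- A test pair $z$ moves to $(x,\pm)$ with probability $a_x(1\pm m_{z,x})/2$, where $a_0=7/8$ and $a_x=1/(8k)$ for $x\ge1$.

We will always have $m_{z,0}\in[1/4,1/2]$ and $|m_{z,1}|=\dots=|m_{z,k}|\in[\eta,2\eta]$. The MDP stays in place with probability $1-p$, and otherwise *jumps* according to $P^0$. It starts at $o$. Rewards depend only on the state and vanish outside the terminals. Supports have size at most $2k+3\le K$.

*Separation.* Internal nodes and terminals form two classes, with size vectors $(1,2)$ and $(1,1)$. A test pair has size vector $(1,1,1,k,k)$, with levels

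$$1-p,\qquad\frac{7p(1\pm m_{z,0})}{16},\qquad\frac{p(1\pm|m_{z,1}|)}{16k}.$$

Using $\sqrt{1+m}-\sqrt{1-m}\ge m$, all gaps in part 1 of Definition 1 are at least $\eta\sqrt{p/k}/4\ge\Delta$. Two test pairs satisfy part 2 whenever their values of $m_{z,0}$, or of $|m_{z,1}|$, differ by at least $h_\Delta$. Indeed, one root mass then differs by at least $\sqrt p\,h_\Delta/10=\Delta$.

*Coverage.* An excursion from $o$ back to $o$ has exactly $D=\log_2S_0+2\le\Lambda$ jumps. It jumps out of any given pair with probability at least

$$A^{-1}\min\{1/S_0,\,1/(32k)\}\ge1/(7N).$$

Holding in place does not change the stationary law, so $\mu_{\min}\ge1/(7ND)$. Each test pair has stationary mass $1/(N_0D)$, and the two other classes have mass at least $1/D$.

With probability at least $3/4$, $\lceil7N\log(4N)\rceil$ excursions visit all pairs. Each has mean duration $D/p\le3H\Lambda$. Allowing for one initial partial excursion, Markov's inequality gives $t_{\mathrm{cover}}\le100HN\Lambda^2$.

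*Values.* The Bellman equation reduces to $V^*=\frac{3H}4r+\frac14\max_aP^0V^*$. For a leaf $s$, let $f(s)=\max_aP^0_{(s,a)}r$. Then

$$f(s)=\frac{16V^*(s)-V^*(o)}{3H}.$$

An $\varepsilon$-accurate Q-function therefore determines $f(s)$ to within $17\varepsilon/(3H)<h_\varepsilon/32$.

**Reduction.** Each excursion yields an independent observation of a coin $(z,x)$, with $\pi_{z,x}=a_x/N_0$ and mean $m_{z,x}$. The coins with $x\ge1$ have $\pi_{z,x}=1/(8d)$.

The observation determines the path of the excursion. The jump times, and the actions other than those used to jump out of leaves, are independent of the observations and can be placed in the random seed. Thus a $B$-bit learner for the coins can simulate the given learner, one excursion at a time.

The first $T$ transitions need no more observations than they have jumps. By Markov's inequality, $t=\lfloor8pT\rfloor$ observations suffice with probability at least $7/8$. The simulated output is therefore $\varepsilon$-accurate with probability at least $3/4$.

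In both families below, each alternative changes $f$ at a specified leaf by at least $h_\varepsilon/16$, and the two values of $f$ do not depend on the signs. So the hypothesis of Lemma A3 holds. Put $C_0=\min\{C-2,N_0\}\ge C/8$ and

$$\Psi=\min\left\{\frac{N_0}{h_\varepsilon^2},\ q_B\left(\frac{C_0}{h_\varepsilon^2}+\frac{N_0}{h_\Delta^2}\right)\right\}.$$

Since $T\ge t/(8p)$ and $\Psi/p\gtrsim T^\star$, it suffices to prove $t\gtrsim\Psi/\Lambda$.

**Case 1: $C_0/h_\varepsilon^2\ge N_0/h_\Delta^2$.** Here $h_\varepsilon\le h_\Delta\le\eta$ and $\Psi\le2\min\{N_0,q_BC_0\}/h_\varepsilon^2$.

Divide the test pairs into $G=C_0$ sets with sizes between $N_0/(2G)$ and $2N_0/G$. For $z$ in set $g$, the null hypothesis is

$$m_{z,0}=\frac14+\frac g{4G},\qquad m_{z,x}=\xi_{z,x}\eta\quad(x\ge1).$$

The coins $(z,0)$ are open, as are all coins of one distinguished pair in each set. The remaining coins are hidden. Alternative $g$ replaces $\eta$ by $\eta+h_\varepsilon$ throughout set $g$.

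Under every hypothesis, the sets are exactly the classes of test pairs. They are separated because $1/(4G)\ge h_\Delta$, and each has mass at least $1/(2GD)$. So all instances belong to $\mathfrak M$.

Give reward 1 to the terminals $(x,+)$ with $x\ge1$, and 0 to all other states. At the leaf of the distinguished pair of set $g$, that pair attains the maximum defining $f$. Thus $f$ equals $(1+\eta)/16$ under the null and $(1+\eta+h_\varepsilon)/16$ under alternative $g$. Moreover,

$$\iota\le\frac{h_\varepsilon^2}{4G},\qquad\iota_{\mathrm{op}}=\frac{Gh_\varepsilon^2}{8N_0},\qquad d\iota\le\frac{\eta^2}4,\qquad Gd\iota^2\le\eta^2h_\varepsilon^2.$$

If $q_B=1$, Lemma A3(a) gives $t\gtrsim\Psi$. Otherwise, part (b) with $h=h_\varepsilon$ gives

$$t\gtrsim\frac G{h_\varepsilon^2(\Lambda/q_B+G/N_0)}\gtrsim\frac\Psi\Lambda.$$

**Case 2: $C_0/h_\varepsilon^2<N_0/h_\Delta^2$.** Here $\Psi\le2N_0\min\{h_\varepsilon^{-2},q_Bh_\Delta^{-2}\}$.

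Use two types of test pair, with $x\ge1$:

$$\text{low: }\ m_{z,0}=\tfrac14,\ \ m_{z,x}=\xi_{z,x}\eta;\qquad\text{high: }\ m_{z,0}=\tfrac14+h_\varepsilon,\ \ m_{z,x}=\xi_{z,x}(\eta+h_\Delta).$$

At half of the leaves, all pairs are always high and all coins are open. The other $G=N_0/2$ pairs are low under the null. Their coins with $x\ge1$ are hidden, and their coins $(z,0)$ are open. Each alternative turns one of these pairs high.

There are four classes. The two types are separated, and each contains at least $N_0/4$ pairs. So all instances belong to $\mathfrak M$.

Give reward 1 to $(0,+)$ only. Each alternative raises $f$ at its leaf by $7h_\varepsilon/16$. We have

$$\iota\le(h_\Delta^2+h_\varepsilon^2)/N_0,\qquad\iota_{\mathrm{op}}\le h_\varepsilon^2.$$

If $q_B=1$ or $h_\varepsilon\ge h_\Delta$, Lemma A3(a) gives $t\gtrsim\Psi$. Otherwise $d\iota\le2\eta^2\le1/4$ and $Gd\iota^2\le2\eta^2h_\Delta^2$. Part (b) with $h=h_\Delta$ then gives

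$$t\gtrsim\frac{N_0}{h_\Delta^2\Lambda/q_B+h_\varepsilon^2}\gtrsim\frac\Psi\Lambda.\qquad∎$$

### B.3. Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $\delta=1/8$. By (5), we have $T_1=\widetilde O(NH^3/\varepsilon^2)$ and $T_0=\widetilde O(NH^2)$. Since $H^2\le\min\{H^3/\varepsilon^2,\Delta^{-2}\}$, it follows that $T_0=\widetilde O(T^\star)$ and $t_{\mathrm{cover}}=\widetilde O(N/\Delta^2)$.

The required $T$ is polynomial in $NH/\varepsilon$, so a word has $O(\log(NH/\varepsilon))$ bits. Hence some $q=O(q_B\log(NH/\varepsilon))$ respects the budget $B$. If $T_2$ is finite, it is at most the second expression in $T^\star$, up to logarithms. If $T_2=\infty$, then $qC>N/4$, and $T_1$ obeys that same bound. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1. Proof of Lemma A1

Measure time from the start of the window. Let $\tau\ge0$ be the first visit to $z$, and put $\theta=1/(4t_{\mathrm{cover}})$. From any start, $\mathbb P(\tau>it_{\mathrm{cover}})\le2^{-i}$. Hence

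$$\mathbb Ee^{\theta\tau}\le\sum_{i\ge1}2^{-i}e^{i/4}\le2.$$

Let $\tau^+$ be the return time to $z$. By stationarity,

$$\mathbb P_\mu(\tau=j)=\mathbb P_\mu(z_1,\dots,z_j\ne z)-\mathbb P_\mu(z_0,\dots,z_j\ne z)=\mu(z)\mathbb P_z(\tau^+>j).$$

Therefore

$$\mathbb E_ze^{\theta\tau^+}=1+\frac{(e^\theta-1)\,\mathbb E_\mu e^{\theta\tau}}{\mu(z)}\le e^{3\theta/\mu(z)}.$$

Let $\tau_n$ be the time of the $n$-th visit, with $n=\lceil\mu(z)\ell/6\rceil$. The strong Markov property gives $\mathbb Ee^{\theta\tau_n}\le2e^{3\theta(n-1)/\mu(z)}\le2e^{\theta\ell/2}$. Thus $\mathbb P(\tau_n\ge\ell)\le2e^{-\theta\ell/2}\le2e^{-L}$. ∎

### C.2. Proof of Lemma A2

Put $c=2\theta H^2+\beta H$ and $W^\pm=V^*\pm(c-\theta(V^*)^2)$. Fix $z=(s,a)$, and write $v=P_zV^*$ and $Q=Q^*(z)=r(z)+\gamma v$. Then

$$Q^2-\gamma v^2\le r(z)(Q+\gamma v)\le2H,\qquad P_z(V^*)^2=v^2+\sigma_z^2.$$

Since $(1-\gamma)c=2\theta H+\beta$, these give

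$$r(z)+\gamma\zeta(z)+\gamma P_zW^+\le Q-\theta\gamma v^2+\beta+\gamma c\le Q-\theta Q^2+c,$$

$$r(z)+\gamma\zeta(z)+\gamma P_zW^-\ge Q+\theta\gamma v^2-\beta-\gamma c\ge Q+\theta Q^2-c.$$

The map $x\mapsto x-\theta x^2$ is increasing on $[0,H]$, and $Q\le V^*(s)$. So the first line gives $\mathcal FW^+\le W^+$. The second line, at an optimal action, gives $\mathcal FW^-\ge W^-$. Because $\mathcal F$ is a monotone contraction,

$$V^*-c\le W^-\le\widetilde V\le W^+\le V^*+c.\qquad∎$$

### C.3. Proof of Lemma A3

**Part (a).** Given the signs, the Kullback–Leibler divergence of one observation under alternative $g$ from its null law is at most

$$\sum_{i\in\Gamma_g}\frac{\pi_ih_i^2}{1-b_i^2}\le\frac{4\iota}3.$$

Pinsker's inequality gives $1/4\le2t\iota/3$.

**Part (b).** By (a), $t\ge d$. Pad the stream with ignored observations so that it has $R\le2t/d$ blocks of length $d$. Let $M_l$ be the memory after block $l$, and let $\mathrm{TV}_g$ be the distance in the statement. We bound $\sum_g\mathrm{TV}_g^2$ for each fixed seed. By convexity, the same bound holds for a random seed. All expectations below are under the null.

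*Step 1: Representing the outcomes.* Generate observation $j$, with index $I_j=i$, as follows. With probability $b_i$ it is *copied*, and its outcome is $\xi_i$. Otherwise it is *fresh*, and its outcome is a sign $Y_j$.

Under the null, the fresh signs are independent and uniform. Under alternative $g$, a fresh sign with $i\in\Gamma_g$ has mean $\xi_ic_i$, where $c_i=h_i/(1-b_i)$. This gives the required means.

Let $U_l$ record the indices of block $l$ and which observations are copied. It is independent of the signs and of the past, and its law is the same under every hypothesis. Given $\xi$ and $U_l$, the likelihood ratio of the block is

$$\Phi_g=\prod_{j\text{ fresh},\ I_j\in\Gamma_g}(1+c_{I_j}\xi_{I_j}Y_j).$$

*Step 2: Reduction to one block.* Let $\mathcal G_l=\sigma(\xi,U_1,M_1,\dots,U_l,M_l)$. Let $Z_l$ be the likelihood ratio of alternative $g$ on $\mathcal G_l$. This is a martingale with $Z_0=1$ and $Z_l=Z_{l-1}\mathbb E[\Phi_g\mid\mathcal G_l]$.

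Let $\tau$ be the first $l$ with $Z_l>2$. We have $(1-Z_R)_+\le|Z_{R\wedge\tau}-1|$ and $\mathrm{TV}_g\le\mathbb E(1-Z_R)_+$. Orthogonality of martingale increments then gives

$$\mathrm{TV}_g^2\le\mathbb E(Z_{R\wedge\tau}-1)^2\le4\sum_{l=1}^R\mathbb E\big(\mathbb E[\Phi_g\mid\mathcal G_l]-1\big)^2.\tag{A1}$$

Fix a block $l$. Let $\mathcal I$ be the set of hidden coins that are never copied in it. For $i\in\mathcal I$, put $X_i=\sum_{j:I_j=i}Y_j$. Write

$$\Phi_g-1=\Phi_g'+\Phi_g'',\qquad\Phi_g'=\frac h{1-\eta}\sum_{i\in\Gamma_g\cap\mathcal I}\xi_iX_i.$$

*Step 3: The remainder $\Phi_g''$.* Let

$$x_g=\mathbb E\sum_{j\text{ fresh},\ I_j\in\Gamma_g}c_{I_j}^2\le2d\iota\le\frac12.$$

The monomials in the fresh signs are orthonormal, and the $d$ entries of $U_l$ are independent. Hence

$$\mathbb E(\Phi_g'')^2=\Big(1+\frac{x_g}d\Big)^d-1-x_g+\mathbb E\sum_{j\text{ fresh},\ I_j\in\Gamma_g\setminus\mathcal I}c_{I_j}^2.$$

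The first three terms total at most $x_g^2$. After summing over $g$, open coins contribute at most $2d\iota_{\mathrm{op}}$ to the last term. Given a fresh observation of a hidden coin $i$, the probability that another observation of $i$ in the block is copied is at most $d\pi_i\eta\le\eta$. Therefore

$$\sum_g\mathbb E(\Phi_g'')^2\le4Gd^2\iota^2+2d\iota_{\mathrm{op}}+4h^2d\eta.\tag{A2}$$

*Step 4: The outgoing memory says little about the fresh signs.* Condition on $O=(M_{l-1},U_l,\xi_{\mathcal I^c})$. Then $M_l$ is a function of the fresh signs, which are uniform and independent of $\xi$ and the past. Thus $v=\mathbb E[X\mid\mathcal G_l]$ depends only on $(O,M_l)$, and it is independent of $\xi_{\mathcal I}$ given $O$.

Let $\nu$ be the largest number of occurrences of a hidden coin in the block, or 1 if none occurs. The count of each hidden coin has exponential moment at most $e^{e-1}$, so Jensen's inequality gives $\mathbb E\nu\le\log d+3$.

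Put $\Sigma=\mathbb E[vv^\top\mid O]$. Then $\Sigma\preceq\mathbb E[XX^\top\mid O]\preceq\nu I$. Suppose a value of $M_l$ has probability $\varrho$ given $O$. For the corresponding $v$ and every vector $w$, Jensen's inequality gives

$$e^{\langle w,v\rangle}\le\varrho^{-1}\,\mathbb E[e^{\langle w,X\rangle}\mid O]\le\varrho^{-1}e^{\nu\|w\|^2/2}.$$

Taking $w=v/\nu$ yields $\|v\|^2\le2\nu\log(1/\varrho)$. Averaging over the at most $2^B$ values of $M_l$, we get $\operatorname{tr}\Sigma\le2\nu B\log2$.

Let $\Sigma'$ be the block-diagonal part of $\Sigma$, with blocks $\Gamma_g\cap\mathcal I$. It has the same trace and satisfies $0\preceq\Sigma'\preceq\nu I$. By the conditional independence of $v$ and $\xi_{\mathcal I}$,

$$\sum_g\mathbb E\big(\mathbb E[\Phi_g'\mid\mathcal G_l]\big)^2\le4h^2\,\mathbb E\big[\xi_{\mathcal I}^\top\Sigma'\xi_{\mathcal I}\big].\tag{A3}$$

*Step 5: The incoming memory says little about the hidden signs.* Fix $O$ and put $\Omega=\Sigma'/(2\nu)\preceq I/2$. Let $\xi'$ be a uniform sign vector and $w$ a standard Gaussian vector. Then

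$$\mathbb Ee^{\xi'^\top\Omega\xi'/2}=\mathbb Ee^{w^\top\Omega^{1/2}\xi'}\le\mathbb Ee^{w^\top\Omega w/2}=\det(I-\Omega)^{-1/2}\le e^{\operatorname{tr}\Omega}\le2^B.$$

The Donsker–Varadhan inequality now gives

$$\mathbb E\big[\xi_{\mathcal I}^\top\Sigma'\xi_{\mathcal I}\mid O\big]\le4\nu\Big(\mathrm{KL}\big(\mathrm{Law}(\xi_{\mathcal I}\mid O)\,\|\,\mathrm{Unif}\big)+B\log2\Big).$$

Now fix $U_l$, which determines $\nu$ and $\mathcal I$ and is independent of $(\xi,M_{l-1})$. The average of the divergence is the conditional mutual information $I(\xi_{\mathcal I};M_{l-1}\mid\xi_{\mathcal I^c})\le B\log2$. So the right side of (A3) is at most $24h^2B(\log d+3)$.

*Step 6: Conclusion.* Sum (A1) over $g$. Use $(a+b)^2\le2a^2+2b^2$, Step 5, and (A2) with the conditional Jensen inequality. This gives

$$\frac G4\le\sum_g\mathrm{TV}_g^2\le\frac{16t}d\Big(24h^2B(\log d+3)+4Gd^2\iota^2+2d\iota_{\mathrm{op}}+4h^2d\eta\Big).$$

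Rearranging proves (b). ∎

## References

1. Lyu, Y.; Côme, A.; Zhang, Y.; Talebi, M.S. Scaling Up Q-Learning via Exploiting State–Action Equivalence. *Entropy* **2023**, *25*, 584.
2. Asadi, M.; Talebi, M.S.; Bourel, H.; Maillard, O.-A. Model-Based Reinforcement Learning Exploiting State-Action Equivalence. *ACML* **2019**, 204–219.
3. Maillard, O.-A.; Talebi, M.S. How to Shrink Confidence Sets for Many Equivalent Discrete Distributions? arXiv:2407.15662, **2024**.
4. Azar, M.G.; Munos, R.; Kappen, H.J. Minimax PAC Bounds on the Sample Complexity of Reinforcement Learning with a Generative Model. *Mach. Learn.* **2013**, *91*, 325–349.
5. Li, G.; Wei, Y.; Chi, Y.; Gu, Y.; Chen, Y. Sample Complexity of Asynchronous Q-Learning: Sharper Analysis and Variance Reduction. *IEEE Trans. Inf. Theory* **2022**, *68*.
6. Li, G.; Cai, C.; Chen, Y.; Wei, Y.; Chi, Y. Is Q-Learning Minimax Optimal? A Tight Sample Complexity Analysis. *Oper. Res.* **2024**, *72*.
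7. Peng, Y. Hitting-Time Bounds for Asynchronous Q-Learning. arXiv:2610.13901, **2026**.
8. Sidford, A.; Wang, M.; Wu, X.; Yang, L.F.; Ye, Y. Near-Optimal Time and Sample Complexities for Solving Markov Decision Processes with a Generative Model. *NeurIPS* **2018**.
9. Wainwright, M.J. Variance-Reduced Q-Learning Is Minimax Optimal. arXiv:1906.04697, **2019**.
10. Jin, Y.; Karmarkar, I.; Sidford, A.; Wang, J. Truncated Variance Reduced Value Iteration. arXiv:2405.12952, **2024**.
11. Chen, Z.; Lu, C.; Zhang, Z. Optimal Model-Free Sample Complexity for Time-Homogeneous MDPs. arXiv:2612.20059, **2026**.
12. Strehl, A.L.; Li, L.; Wiewiora, E.; Langford, J.; Littman, M.L. PAC Model-Free Reinforcement Learning. *ICML* **2006**.
13. Shamir, O. Fundamental Limits of Online and Distributed Algorithms for Statistical Learning and Estimation. *NeurIPS* **2014**.
14. Paninski, L. A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data. *IEEE Trans. Inf. Theory* **2008**, *54*.
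15. Diakonikolas, I.; Gouleakis, T.; Kane, D.M.; Rao, S. Communication and Memory Efficient Testing of Discrete Distributions. *COLT* **2019**.
16. Barnes, L.P.; Han, Y.; Özgür, A. Lower Bounds for Learning Distributions under Communication Constraints via Fisher Information. *J. Mach. Learn. Res.* **2020**, *21*.
17. Acharya, J.; Canonne, C.L.; Sun, Z.; Tyagi, H. Unified Lower Bounds for Interactive High-Dimensional Estimation under Information Constraints. *NeurIPS* **2023**.
18. Hadar, U.; Liu, J.; Polyanskiy, Y.; Shayevitz, O. Communication Complexity of Estimating Correlations. *STOC* **2019**.
19. Optimal Sample Complexity for Streaming Entropy Estimation. arXiv:2612.32352, **2026**.
20. Sun, W.; Jiang, N.; Krishnamurthy, A.; Agarwal, A.; Langford, J. Model-Based RL in Contextual Decision Processes: PAC Bounds and Exponential Improvements over Model-Free Approaches. *COLT* **2019**.
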